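# ON THE ALMOST SURE RATE OF THE PRODUCT LIMIT ESTIMATOR: NECESSARY AND SUFFICIENT CONDITIONS ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat F_n$ be the Kaplan-Meier estimator of a continuous distribution function $F$ under censoring by an arbitrary law $G$, and let $D_n$ be its uniform error over the entire support of the data, with no trimming. Integral tests are obtained which decide, for all such $F$ and $G$ and all sufficiently regular sequences $b_n$, whether $D_n=O(b_n)$ a.s. In particular, the law of the iterated logarithm holds if and only if the asymptotic variance of $\hat F_n$ is bounded. At the boundary of this condition the constant is not the Gaussian one: if $G=F$, then $\limsup\sqrt{n/(2\log\log n)}\,D_n=\sqrt{2e^\gamma/\pi}$ a.s., where $\gamma$ is Euler's constant. Necessary and sufficient conditions are also given for the law of the iterated logarithm for Kaplan-Meier integrals.

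AMS *Subject classifications.* Primary: 60F15, 62N01; Secondary: 62G20, 62G30.

*Key words and phrases:* Censored data, product limit estimator, integral test, law of the iterated logarithm, Kaplan-Meier integrals, records, reversed martingales.

## 1. Introduction

Let $X_i$ and $Y_i$, $i\in\mathbf N$, be two independent i.i.d. sequences with distribution functions $F$ and $G$. One observes $Z_i=X_i\wedge Y_i$ and $\delta_i=I_{X_i\le Y_i}$. Throughout, $F$ is continuous and $G$ is arbitrary. We write $H$ for the distribution function of $Z_i$ and $\tau$ for the right end point of its support, and assume $F(\tau)>0$. If $Z_{j,n}$ are the order statistics and $\delta_{j,n}$ their indicators, the Kaplan-Meier (1958) estimator and its uniform error are given by

$$1-\hat F_n(x)=\prod_{j:\,Z_{j,n}\le x}\Big(1-\frac{\delta_{j,n}}{n-j+1}\Big),\qquad D_n=\sup_{x\le\tau}|\hat F_n(x)-F(x)|.$$

Stute and Wang (1993) proved that $D_n\to0$ a.s. The question considered here is how fast. We set $k_n=\log\log n$, $\ell_n=\sqrt{2k_n/n}$ and

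$$\sigma^2(x)=(1-F(x))^2\int_{-\infty}^x\frac{dF}{(1-F)^2(1-G)},\qquad x<\tau .$$

On a fixed interval that stops short of $\tau$ the rate is $\ell_n$ (Földes and Rejtő, 1981; Csörgő and Horváth, 1983). Stute (1994), Csörgő (1996) and Giné and Guillou (1999) obtained rates on adaptive intervals, which omit a growing number of the largest observations. Giné and Guillou (2001) carried this program over to density estimation. On the whole line, Gu and Lai (1990) proved a law of the iterated logarithm (LIL) for a modified estimator, essentially under the condition

$$\int_{-\infty}^\tau\frac{dF}{1-G}<\infty,\tag{1.1}$$

and Chen and Lo (1997) characterized power rates by moment conditions on $1/(1-G)$.

This article determines the almost sure order of $D_n$ for every censoring law. If $F(\tau)=1$, Theorem 3.1 shows that, for regular sequences $b_n$, $D_n=O(b_n)$ a.s. if and only if

$$\Sigma(c):=\sum_n\frac1n\int_{\{1-F>cb_n\}}\exp\Big\{-c^2nb_n^2\,\frac{1-G}{1-F}\Big\}\frac{dF}{1-F}<\infty\tag{1.2}$$

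for some $c$. If $F(\tau)<1$, the test has the same form as for sums of i.i.d. variables (compare Einmahl and Li, 2005). It is given in Theorem 3.2, which extends the criterion of Chen and Lo. It follows that $D_n=O(\ell_n)$ a.s. exactly when $\sigma$ is bounded, a condition strictly weaker than (1.1).

One would expect $\limsup D_n/\ell_n$ to equal $\sup\sigma$. Theorem 4.3 shows that this can fail. If $F(\tau)=1$ and $(1-F)/(1-G)\to\lambda<\infty$ at $\tau$, then

$$\limsup_{n\to\infty}\frac{D_n}{\ell_n}=\max\Big\{\sup_{x<\tau}\sigma(x),\ \sqrt{2e^\gamma\lambda/\pi}\Big\}\quad\text{a.s.}\tag{1.3}$$

The second term comes from the largest $O(\log\log n)$ observations, which the adaptive intervals leave out. For $G=F$ it equals $1.0648\ldots$, while $\sup\sigma=0.7071\ldots$

Finally, Theorem 5.3 is the Hartman-Wintner theorem, with its converse, for integrals $\int\varphi\,d\hat F_n$. For these, the strong law is due to Stute and Wang (1993) and the central limit theorem to Stute (1995) and Akritas (2000). Gijbels and Veraverbeke (1991) give sufficient conditions for almost sure representations.

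Giné and Guillou linearize the estimator, apply an exponential inequality to the linear term, and block by means of a maximal inequality for sums. This scheme cannot give (1.3), because for $G=F$ the linear term does not satisfy the LIL. We therefore block the estimator itself. Stute and Wang found that $\hat F_n$ is a reversed supermartingale. We show that it becomes an exact reversed martingale once its missing mass is placed at a suitable record of the future observations.

## 2. A reversed martingale and other preparatory results

All the upper limits below are a.s. constant by the Hewitt-Savage law. The letter $K$ denotes constants that may change from line to line.

We first put the model in a standard form. With $U_i$ independent and uniform, let $T_i=-\log(1-H(Z_i-)-U_i\Delta H(Z_i))$. These variables are standard exponential, and $Z_i=z(T_i)$ with $z(t)=H^{-1}(1-e^{-t})$. Set $p(t)=\Pr\{\delta=1\mid T=t\}$, $q=1-p$ and

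$$S(t)=\exp\Big(-\int_0^tp\Big),\qquad \bar G(t)=\frac{e^{-t}}{S(t)},\qquad C(t)=\int_0^te^sp(s)\,ds\le e^t .$$

Since $F$ is continuous, the uncensored observations, which we call deaths, a.s. avoid the atoms of $H$. Hence $S=1-F\circ z$, and $\bar G=1-G\circ z$ a.e. for the measure $p(t)dt$. Moreover, $S_n:=1-\hat F_n\circ z$ is the product limit survival function of the pairs $(T_i,\delta_i)$. Thus

$$D_n=\sup_{t\ge0}|S_n(t)-S(t)|,\qquad\sigma^2\circ z=S^2C,\qquad S(\infty)=1-F(\tau).$$

All proofs use this time scale, on which a subject dies at rate $p$ and is censored at rate $q$. We write $R_n(t)=\#\{i\le n:T_i>t\}$ and $\tau_n=\max_{i\le n}T_i$.

Call $T_i$ a record if it exceeds $T_1,\dots,T_{i-1}$. For $n\ge0$, let $X_n^*$ be the smallest uncensored record with index larger than $n$, or $\infty$ if there is none. Define

$$S_n^*(t)=S_n(t)I_{t<X_n^*},\qquad L_n=S_n^*/S.$$

Then $S_n^*=S_n$ on $[0,\tau_n]$. Let $\mathcal S_n$ be the $\sigma$-field generated by the unordered set of the first $n$ observations and by all later observations. These $\sigma$-fields decrease.

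**Proposition 2.1.** *For all $t$ and $n\ge1$, $\Pr\{X_0^*>t\}=S(t)$ and $\Pr\{X_0^*>t\mid\mathcal S_n\}=S_n^*(t)$.*

**Proof.** The records of an exponential sequence form a unit Poisson process. The uncensored ones therefore form a Poisson process of intensity $p$, which gives the first identity.

Given $\mathcal S_n$, the first $n$ observations come in uniformly random order. The $k$-th largest of them is a record exactly when it precedes the $k-1$ larger ones. As in Rényi (1962), these events are independent with probabilities $1/k$. So the conditional probability that none of the first $n$ observations is an uncensored record in $[0,t]$ is $S_n(t)$. Finally, $X_n^*$ is $\mathcal S_n$-measurable. □

For fixed $n$, $L_n$ is also a martingale in $t$. Let $N_n$ count the deaths among the first $n$ observations together with the uncensored records of index larger than $n$. Given the first $n$ observations, the latter form a Poisson process of intensity $p$ on $(\tau_n,\infty)$. So, in the filtration of $(N_n,R_n)$, the intensity of $N_n$ is $Rp$, where $R=R_n\vee1$. With left limits understood in the integrands,

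$$dL_n=-\frac{L_n}{R}\,(dN_n-Rp\,dt).\tag{2.1}$$

For $g$ such that $|g|p$ is locally integrable, define

$$I_n^g(t)=-\int_0^tg\,dL_n,\qquad J_n^g(t)=\frac1n\sum_{i=1}^n\zeta_i^g(t),\qquad V(g)=\int_0^\infty g^2e^sp\,ds,$$

where

$$\zeta^g(t)=\delta g(T)e^TI_{T\le t}-\int_0^{T\wedge t}ge^sp\,ds .$$

Here $J_n^g$ is the usual linearization of $I_n^g$, and $E\zeta^g(\infty)^2=V(g)$ when $V(g)$ is finite. We omit $g$ when $g=1$, so that $I_n=1-L_n$.

Since $I_n^g(t)$ is linear in $S_n^*$, it is a reversed martingale in $n$, and so is $J_n^g(t)$. Suprema over $t$ of absolute values of such variables are reversed submartingales. Doob's inequality is therefore available in both parameters.

**Lemma 2.2.** *For $0\le a\le b<\infty$,*

$$E\sup_{t\le b}|I_n^g(t)-J_n^g(t)|^2\le\frac{32}{n^2}\int_0^bg^2e^{2s}p\,ds,\tag{2.2}$$

$$E\sup_{a\le t\le b}|I_n^g(t)-I_n^g(a)|^2\le\frac8n\int_a^bg^2e^sp\,ds,\tag{2.3}$$

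$$E\sup_{t\ge b}|I_n^g(t)-I_n^g(b)|\le2\int_b^\infty|g|p\,ds .\tag{2.4}$$

*Inequalities (2.3) and (2.4) also hold for $J_n^g$.*

**Proof.** For $r=1,2$, consider the process $L_n^2/[(R+1)\cdots(R+r)]$. Its drift, divided by its current value, is at most

$$2p+Rp\Big[\Big(1-\frac1R\Big)^2\Big(1+\frac rR\Big)-1\Big]+rq=r+p\Big(\frac{1-2r}R+\frac r{R^2}\Big)\le r .$$

Hence its expectation at time $t$ is at most $v^{-r}$, where $v=ne^{-t}$. Now $1/R$ is bounded both by $2/(R+1)$ and by $1/(R+1)+3/[(R+1)(R+2)]$. Therefore

$$E\frac{L_n^2}R\le\min\Big(\frac2v,\ \frac1v+\frac3{v^2}\Big),\qquad E(L_n;R_n=0)\le E(L_n^2;R=1)^{1/2}\le\frac{\sqrt6}v .$$

The first bound, (2.1) and Doob's inequality give (2.3).

The expected predictable variation of $I_n^g-J_n^g$ has density $g^2p$ times

$$E\,R\Big(\frac{L_n}R-\frac{I_{R_n\ge1}}v\Big)^2=E\frac{L_n^2}R-\frac1v+\frac2vE(L_n;R_n=0)\le\frac8{v^2},$$

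where we used $EL_n=1$ and $ER_n=v$. This gives (2.2). The right side of (2.4) bounds the expected total variation of either process on $(b,\infty)$. Inequality (2.3) for $J_n^g$ is Doob's inequality. □

The next inequality is free of $F$ and $G$ and is maximal in the sample size. On the original scale it concerns the interval ending at $H^{-1}(1-\varepsilon)$, with $v=n\varepsilon$.

**Proposition 2.3.** *Let $v=ne^{-t}$ and $0<x\le1$. Let $\Omega$ be the event that either $\tau_n\le t$, or $|S_m(s)/S(s)-1|>x$ for some $m\ge n$ and $s\le t$. Then*

$$\Pr(\Omega)\le11\exp(-vx^2/176).\tag{2.5}$$

*Moreover, for each $\varepsilon>0$ there are $x_\varepsilon>0$ and $K_\varepsilon$ such that, if $x\le x_\varepsilon$ and $C(t)\le\theta e^t$ with $1/2\le\theta\le1$,*

$$\Pr(\Omega)\le K_\varepsilon\exp\{-(1-\varepsilon)vx^2/(2\theta)\}.\tag{2.6}$$

**Proof.** We may assume $vx^2\ge1$. Since $\Pr\{\tau_n\le t\}\le e^{-v}$, it suffices to consider $\xi_m=\sup_{s\le t}|L_m(s)-1|$.

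The process $e^sR_n(s)/n$ is a martingale. By Doob's inequality and the binomial Chernoff bound, it drops below $1-\varepsilon$ on $[0,t]$ with probability at most $e^{-v\varepsilon^2/2}$. Stop $L_n$ when this happens or when $|L_n-1|$ reaches $x$. The jumps of the stopped martingale are at most $b=(1+x)/((1-\varepsilon)v)$, and its predictable variation is at most $W=(1+x)\theta b$. Bernstein's inequality (Shorack and Wellner, 1986, Appendix B) bounds the probability that it moves by $x$ by $2\exp\{-x^2/(2W+2bx/3)\}$. Thus

$$\Pr\{\xi_n>x\}\le2\exp\Big\{-\frac{(1-\varepsilon)vx^2}{2(1+x)^2(\theta+x/3)}\Big\}+e^{-v\varepsilon^2/2}.\tag{2.7}$$

For $\varepsilon=1/2$ and $\theta=1$ this is at most $3e^{-vx^2/22}$. By (2.3), $E\xi_n^2\le8/v$, so that

$$E(\xi_n;\xi_n>y)\le\sqrt{24/v}\;e^{-vy^2/44},\qquad0<y\le1.\tag{2.8}$$

Doob's inequality for the reversed submartingale $(\xi_m-y)_+$ gives

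$$\Pr\Big\{\sup_{m\ge n}\xi_m>x\Big\}\le\frac{E(\xi_n;\xi_n>y)}{x-y},\qquad y<x.$$

Taking $y=x/2$ proves (2.5). For (2.6), take $y=(1-\varepsilon)x$ and bound the numerator by $7x\Pr\{\xi_n>y\}+E(\xi_n;\xi_n>7x)$. Then apply (2.7) and (2.8), and rename $\varepsilon$. □

Apply (2.5) with $n=\lceil e^j\rceil$, integers $t\le j$ and $vx^2=528\log j$, whenever this gives $x\le1$. Borel-Cantelli yields an absolute constant $K$ such that, a.s. for large $n$,

$$\tau_n>t\quad\text{and}\quad\Big|\frac{S_n(t)}{S(t)}-1\Big|\le K\sqrt{\frac{k_ne^t}n}\qquad\text{whenever }ne^{-t}\ge K^2k_n .\tag{2.9}$$

**Proposition 2.4.** *If $V(g)<\infty$ then, a.s.,*

$$\sup_t|I_n^g(t)-J_n^g(t)|=o(\ell_n),\qquad\sup_{s,t\ge\log n-3k_n}|I_n^g(t)-I_n^g(s)|=o(\ell_n).$$

**Proof.** Let $n_j=\lceil e^j\rceil$ and $\varepsilon>0$. Use Lemma 2.2 with $n=n_j$, $a=j-4\log j$ and $b=j+4\log j$. By Doob's inequality in $n$, the probabilities that the three suprema in that lemma exceed $\varepsilon\ell_{n_j}$ for some $n\ge n_j$ are bounded, up to constants, by

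$$j^{-4}V(g),\qquad\frac1{\log j}\int_{|s-j|\le4\log j}g^2e^sp\,ds,\qquad j^{-2}V(g)^{1/2}.$$

For the last one we used $\int_b^\infty|g|p\le e^{-b/2}V(g)^{1/2}$. Each $s$ belongs to $O(\log s)$ of the intervals in the middle expression, so all three are summable in $j$. The same bounds hold for the increments of $J_n^g$, and Borel-Cantelli concludes the proof. □

Necessity will rest on two converses of the Borel-Cantelli lemma. The second is the chi-square mixture argument familiar from minimax testing.

**Lemma 2.5.** *a) For $r$ in a set of positive integers, let $E_r'$ be the event that the first $2^r$ observations avoid a given set $\mathcal B_r$. Let $E_r\subset E_r'$ satisfy $\Pr(E_r)\ge\Pr(E_r')/2$. If a.s. only finitely many $E_r$ occur, then $\sum\Pr(E_r')<\infty$.*

*b) Let $\rho_r$ be probability densities such that $E\rho_r\rho_s=1$ for $r\ne s$. Let $E_r$ be events with $E(\rho_r;E_r)\ge1/2$. If a.s. only finitely many $E_r$ occur, then $\sum1/E\rho_r^2<\infty$.*

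**Proof.** a) Write $P_r=\Pr(E_r')$. For $r<s$,

$$\Pr(E_r\cap E_s)\le P_rP_s^{1-2^{r-s}}\le P_r\big(eP_s+e^{1-2^{s-r}}\big),$$

as one sees by comparing $P_s$ with $\exp(-2^{s-r})$. Suppose that $\sum P_r=\infty$. By Kochen and Stone (1964), infinitely many $E_r$ occur with probability at least

$$\limsup_N\frac{\big(\sum_{r\le N}\Pr(E_r)\big)^2}{\sum_{r,s\le N}\Pr(E_r\cap E_s)}\ge\frac1{4e}.$$

b) Let $w_r=1/E\rho_r^2$, and let $W$ be the sum of the $w_r$ over a finite set of indices. The mixture $W^{-1}\sum w_r\rho_r$ has variance at most $1/W$ and gives mass at least $1/2$ to $\bigcup E_r$. Hence $\Pr(\bigcup E_r)\ge1/2-W^{-1/2}$. If $\sum w_r=\infty$, then $W$ can be made arbitrarily large using arbitrarily large indices. □

The densities will be obtained by multiplying the death rate of some subjects by $1+\vartheta(s)$, where $\vartheta\ge0$ is bounded with bounded support. For one subject the density is $\rho=(1+\vartheta(T))^\delta\exp(-\int_0^T\vartheta p)$. The associated exponential martingale is at most 1 before time $T$, so

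$$E\rho^2\le1+\int\vartheta^2e^{-s}p\,ds .\tag{2.10}$$

If two such changes concern different subjects or disjoint time intervals, the product of their densities is again a density. This is the condition $E\rho_r\rho_s=1$.

## 3. The order of magnitude of $\hat F_n-F$

Following Giné and Guillou (2001), a positive nonincreasing sequence is called *regular* if $b_{2n}\ge Ab_n$ for some $A>0$ and all $n$. We write $\beta_j=b_{2^j}$.

**Theorem 3.1.** *Let $F(\tau)=1$, let $b_n\to0$ be regular, and let $c_0=\inf\{c>0:\Sigma(c)<\infty\}\in[0,\infty]$, with $\Sigma$ as in (1.2). There is a constant $K$, depending only on $A$, such that*

$$K^{-1}c_0\le\limsup_{n\to\infty}D_n/b_n\le Kc_0\quad\text{a.s.}$$

**Proof.** Let $t_i$ be the first time at which $S=2^{-i}$, and let $h_i=e^{-t_i}$. Since $p\le1$, we have $h_{i+1}\le h_i/2$. The interval $(t_i,t_{i+1}]$ has measure $\log2$ for $p(t)dt$, and on it $4^ih_{i+1}\le\bar G/S\le4^{i+1}h_i$. So, after changing $c$ by a factor that depends only on $A$, we may replace $\Sigma(c)$ by

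$$\Sigma'(c)=\sum_j\sum_{i:\,x_{ji}\le1}\exp(-v_{ji}x_{ji}^2),\qquad v_{ji}=2^jh_i,\quad x_{ji}=2^ic\beta_j .$$

*Upper bound.* Let $\Sigma'(c)<\infty$. By (2.5), a.s. for large $j$,

$$|S_n/S-1|\le14x_{ji}\ \text{ on }[0,t_i]\qquad\text{whenever }n\ge2^j\text{ and }14x_{ji}\le1 .$$

On $[t_{i-1},t_i]$ this gives $|S_n-S|\le28c\beta_j$. For the last such $i$ we have $2^{-i}<28c\beta_j$, and beyond $t_i$ both $S_n$ and $S$ lie in $[0,2^{1-i}]$. Hence $D_n\le56c\beta_j$ for $n\ge2^j$.

*Lower bound.* Suppose that $\limsup D_n/b_n<c$. We prove that $\Sigma'(2K_1c)<\infty$, with $K_1=10^4$. This series is the sum of $e^{-a_{ji}}$, where $a_{ji}=4K_1^2v_{ji}x_{ji}^2$, over the pairs with $2K_1x_{ji}\le1$. Only large $j$ need be considered, and we treat three kinds of pairs.

First, let $i_j$ be the largest $i$ with $2^{-i}\ge2c\beta_j$. After $\tau_n$ the estimator is constant while $S$ decreases to zero, so $D_n\ge S(\tau_n)/2$. Therefore $\tau_{2^j}>t_{i_j}$ eventually, and Lemma 2.5 a) gives

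$$\sum_j\exp(-2v_{ji_j})<\infty .\tag{3.1}$$

If $i$ is the *last* index in our range, then $2K_1x_{ji}>1/2$ and $2^{i_j-i}\ge K_1/2$. Hence $a_{ji}\ge v_{ji}/4\ge2v_{ji_j}$, and these pairs contribute a finite sum. By (3.1), also, $v_{ji}\to\infty$ as $j\to\infty$, uniformly over our range of $i$.

Second, call a pair *good* if $h_{i+1}\ge h_i/16$. Fix one, and write $n=2^j$, $v=v_{ji}$ and $x=x_{ji}$. If $D_n\le c\beta_j$, then $|\log(S_n/S)|\le4x$ at $t_i$ and at $t_{i+1}$. When $\tau_n>t_{i+1}$, this implies

$$\int_{t_i}^{t_{i+1}}\frac{dN_n}R\le\log\frac{S_n(t_i)}{S_n(t_{i+1})}\le\log2+8x.\tag{3.2}$$

Now multiply the death rate of subjects $n/2+1,\dots,n$ on $(t_i,t_{i+1}]$ by $1+\theta$, where $\theta=K_1(x+v^{-1/2})\le1$. The expected number of these subjects at risk at $t_{i+1}$ is at least $v/64$. So, with probability at least $3/4$, at least $v/128$ of them are at risk there and $R_n(t_i)\le2v$.

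On that event the compensator of the integral in (3.2) is at least $(1+\theta/256)\log2$. Its martingale part, stopped when $R_n$ falls below $v/128$, has variance at most $256(\log2)/v$. By Chebyshev's inequality, with probability at least $1/2$ under the new law, $\tau_n>t_{i+1}$ and the integral is at least

$$\log2+\theta(\log2)/256-27v^{-1/2}>\log2+8x .$$

In that case $D_n>c\beta_j$. By (2.10), the density of the new law has second moment at most $e^{\theta^2v}\le\exp\{2K_1^2(vx^2+1)\}$. Lemma 2.5 b) shows that the good pairs contribute a finite sum.

Third, if a pair is neither good nor last, then $a_{ji}>4a_{j,i+1}$. Consider a run of such pairs followed by a good or last pair with exponent $a$. It contributes at most $\sum_{r\ge1}\exp(-4^ra)$. This is at most $e^{-a}$ when $a\ge1$, which holds with finitely many exceptions. □

For example, let $1-G=(1-F)^\theta$. The exact almost sure order of $D_n$ is then $(k_n/n)^{1/2}$ for $\theta\le1$, and $(k_n/n)^{1/(1+\theta)}$ for $\theta>1$.

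When $F(\tau)<1$, a single late death can produce a large jump, and a second series is needed. Let $\eta=1/(1-G(Z))$ if $\delta=1$, and $\eta=0$ otherwise.

**Theorem 3.2.** *Let $F(\tau)<1$, let $b_n\downarrow0$ with $\sqrt n\,b_n$ nondecreasing, and let $V_n=E(\eta^2;\eta\le nb_n)$. Then $D_n=O(b_n)$ a.s. if and only if*

$$\sum_n\Pr\{\eta>nb_n\}<\infty\qquad\text{and}\qquad\sum_n\frac1n\exp\Big\{-\frac{c^2nb_n^2}{V_n}\Big\}<\infty\tag{3.3}$$

*for some $c>0$. Also, $D_n=o(b_n)$ a.s. if and only if (3.3) holds for all $c>0$.*

**Proof.** Constants may depend on $s_0=S(\infty)>0$. For large $n$ let $t_n=\sup\{t:1/\bar G(t)\le nb_n\}$, so that $nb_n\le e^{t_n}\le nb_n/s_0$. Put $u_j=t_{2^j}$ and $\pi_j=\Pr\{\delta=1,T>u_j\}$. Up to a constant factor in $c$, (3.3) reads

$$\sum_j2^j\pi_j<\infty,\qquad\sum_j\exp\{-c^22^j\beta_j^2/C(u_j)\}<\infty .\tag{3.4}$$

The numbers $2^j\beta_j$ grow by a factor at least $\sqrt2$ at each step. Hence $\sum_j(2^j\beta_j)^{-2}\int_0^{u_j}e^{2s}p\le K\int_0^\infty p<\infty$, and (2.2) gives

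$$\sup_{n\ge2^j}\sup_{t\le u_j}|I_n(t)-J_n(t)|=o(\beta_j)\quad\text{a.s.}\tag{3.5}$$

*Sufficiency.* By Doob's inequality in both parameters,

$$\Pr\Big\{\sup_{n\ge2^j}\sup_{t\le u_j}|J_n(t)|>2y\Big\}\le4y^{-2}E\big(|J_{2^j}(u_j)|-y\big)_+^2 .$$

By the inequality of Fuk and Nagaev (1971), the mean of $n$ centered i.i.d. variables $\zeta_i$ exceeds $x$ in absolute value with probability at most

$$2\exp\{-nx^2/(KE\zeta^2)\}+KE|\zeta|^3/(n^2x^3).$$

Integrate this bound, with $y$ a large multiple of $c\beta_j$. The exponential terms are summable by (3.4). So are the others, because $E|\zeta(u_j)|^3\le K\int_0^{u_j}e^{2s}p$ and

$$\sum_j\frac{2^j}{(2^j\beta_j)^3}\int_0^{u_j}e^{2s}p\le O(1)+K\sum_l2^l\pi_l\sum_{j>l}2^{-(j-l)/2}<\infty .$$

Together with (3.5), this gives $|L_n-1|\le Kc\beta_j<1$ on $[0,u_j]$ for $n\ge2^j$ and large $j$. In particular $S_n=S_n^*$ there.

By (3.4), eventually none of the first $2^{j+1}$ subjects dies after $u_j$. Moreover,

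$$S(u_j)-s_0\le\sum_{l\ge j}e^{u_{l+1}}\pi_l\le K\beta_j\sum_{l\ge j}2^l\pi_l=o(\beta_j).$$

Hence $\limsup D_n/b_n\le Kc$.

*Necessity.* Let $\limsup D_n/b_n<c$, and suppose that the first series diverges. Fix $r$. The events $A_n=\{\delta_n=1,T_n>t_{2^rn}\}$ are independent and occur infinitely often. The event

$$A_n'=\{R_{n-1}(t_{2^rn})\le2^{1-r/2}/b_n\}$$

has probability at least $1/2$, by Markov's inequality, and is independent of $(A_m)_{m\ge n}$. Decomposing according to the last $A_n$ that occurs in a finite range of indices, we find that $A_n\cap A_n'$ occurs infinitely often with probability at least $1/2$. For large such $n$, $S_n$ has a jump of size at least $s_02^{r/2-3}b_n$. No jump exceeds $2D_n$, so this is impossible for large $r$.

We turn to the second series. Write $n=2^j$, fix $r\ge0$ with $2^{-r/2}\le cs_0$, and put $u=u_{j-r}$ and $C=C(u)$. Then $e^u\le cn\beta_j$. Evaluating (3.5) at $u\wedge\tau_n$ shows that $|J_n(u)|\le2c\beta_j/s_0$ eventually.

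Multiply the death rate of subjects $n/2+1,\dots,n$ on $[0,u]$ by $1+we^s/C$, where $w=K_1(c\beta_j+\sqrt{C/n})\to0$. Under the new law, $J_n(u)$ has mean at least $we^{-w}/2$ and variance at most

$$(6C+2we^u)/n\le(6K_1^{-2}+2K_1^{-1})w^2 .$$

For $K_1$ large, depending only on $s_0$, it therefore exceeds $2c\beta_j/s_0$ with probability at least $1/2$. By (2.10) the density has second moment at most $\exp(nw^2/C)$. Lemma 2.5 b) gives

$$\sum_j\exp\{-2K_1^2c^22^j\beta_j^2/C(u_{j-r})\}<\infty .$$

Finally, $C(u_j)-C(u_{j-r})\le(2^j\beta_j/s_0)^2\pi_{j-r}$. The inequality $e^{-x/(a+b)}\le e^{-x/(2a)}+2b/x$ and the convergence of the first series now yield (3.4), with $K_1c$ in place of $c$. □

**Corollary 3.3.** *$D_n=O(\ell_n)$ a.s. if and only if $\sup_{x<\tau}\sigma(x)<\infty$. This condition is equivalent to (1.1) if $F(\tau)<1$, and to $1-F=O(1-G)$ if $F(\tau)=1$.*

**Proof.** Proposition 2.4, with $g=I_{[0,t]}$, and the Hartman-Wintner theorem give $\limsup D_n/\ell_n\ge\sup\sigma$.

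If $F(\tau)<1$, then $\sigma$ is bounded exactly when $E\eta^2$, which is the integral in (1.1), is finite. Theorem 3.2 then applies.

Let $F(\tau)=1$. If $S^2e^t\le\lambda$ everywhere, then $C\le\lambda/(2S^2)$, and (1.2) holds for $b_n=\ell_n$ and large $c$. Conversely, if $S(t')=S(t)/2$, then $S(t')^2C(t')\ge\frac14(\log2)S(t)^2e^t$. □

If $G=F$, the linear term $SJ_n$ has a jump of size $\delta_ne^{T_n/2}/n$. By Borel-Cantelli this exceeds every multiple of $\ell_n$ infinitely often. So here the estimator obeys the LIL although its linearization does not.

## 4. The constant in the law of the iterated logarithm

In the next two lemmas we assume that $S(t)^2e^t\to\lambda\in(0,\infty)$. Then $\int_t^{t+u}p\to u/2$ for each $u$. Consequently

$$C(t)\sim e^t/2,\qquad\Pr\{\delta=d,\ T>t\}\sim e^{-t}/2\quad(d=0,1).\tag{4.1}$$

We describe the largest observations by

$$y_n^d(x)=k_n^{-1}\#\{i\le n:\ \delta_i=d,\ ne^{-T_i}<k_nx\},\qquad x\ge0 .$$

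Let $h(u)=u\log u-u+1$. For absolutely continuous nondecreasing functions $y^0,y^1$ that vanish at zero, set

$$\mathcal I(y^0,y^1)=\frac12\int_0^\infty\big[h(2\dot y^0)+h(2\dot y^1)\big]dx .$$

The following is a two-type version of a theorem of Deheuvels and Mason (1990).

**Lemma 4.1.** *Almost surely, every subsequence of $(y_n^0,y_n^1)$ has a further subsequence that converges locally uniformly to a pair with $\mathcal I\le1$. Any given pair for which the integral over every bounded interval is less than 1 is a.s. such a limit.*

**Proof.** Let $\theta_0,\theta_1$ be continuous with compact support in $[0,\infty)$, and let $r>1$. Put $\theta_d^+(x)=\sup\{\theta_d(ux):r^{-1}\le u\le r^2\}$ and $\xi_i=\theta^+_{\delta_i}(r^je^{-T_i}/\log j)$. By the maximal inequality for exponential martingales, with probability at least $1-j^{-r}$,

$$\sum_{i\le n}\xi_i\le r\log j+nE(e^{\xi_1}-1)\quad\text{for all }n.$$

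For $r^j\le n\le r^{j+1}$ and large $j$, the left side dominates $k_n\sum_d\int\theta_d\,dy_n^d$. Using (4.1) and Borel-Cantelli, and then letting $r\downarrow1$, we obtain

$$\limsup_n\sum_d\int\theta_d\,dy_n^d\le1+\frac12\sum_d\int(e^{\theta_d}-1)dx\quad\text{a.s.}$$

Apply this to a countable dense family of functions. The measures $dy_n^d$ are then locally bounded. By convex duality, their vague limits are absolutely continuous and satisfy $\mathcal I\le1$. Monotonicity makes the convergence locally uniform.

For the second assertion fix $M$, and let $a<1$ be the integral over $[0,M]$ for the given pair. Take $n_j=j^{2j}$, so that $k_{n_j}\sim\log j$. The probability that one of the first $n_{j-1}$ observations contributes to $y^0_{n_j}(M)+y^1_{n_j}(M)$ is $O(j^{-2}\log j)$, which is summable.

The remaining observations give independent counts for different $j$. Take a finite partition of $[0,M]$. By Stirling's formula and Jensen's inequality, the counts in its cells equal the integer parts of $k_{n_j}$ times the increments of $y^0,y^1$ with probability at least $j^{-a-o(1)}$. So this happens infinitely often. Now refine the partition and let $M\to\infty$. □

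Given a pair with $\mathcal I\le1$, let $y=y^0+y^1$ and $x_0=\sup\{x:y(x)=0\}$. Define $\chi$, with $|\chi|\le1$, by $y^0(x)-y^1(x)=\int_0^{y(x)}\chi(u)du$. Set

$$w(x)=\Big(y(x)\exp\int_{y(x)}^\infty\chi(u)\frac{du}u\Big)^{1/2}\quad(x>x_0),\qquad\Gamma=2\sqrt{e^\gamma/\pi}=1.505\ldots$$

The function $w$ will be the limit of the rescaled estimator.

**Lemma 4.2.** *We have $x_0\le1$, $w(x_0+)\le\Gamma$, and $|w(x)-\sqrt x|\le\Gamma$ for all $x>x_0$. For the pair given by $y(x)=x$ and $\chi(u)=\tanh(1/u)$, we have $\mathcal I=1$ and $w(0+)=\Gamma$.*

**Proof.** Let $\omega(\chi)=\frac12[h(1+\chi)+h(1-\chi)]\ge\chi^2/2$. Then

$$\mathcal I=c_1+c_2,\qquad c_1=\int\omega(\chi(u))\,du,\qquad c_2=\int h(\dot y)\,dx .$$

Write $z=y(x)$. By Jensen's inequality $c_2\ge xh(z/x)$. This is at least $(\sqrt z-\sqrt x)^2$, and at least twice as much when $z\ge x$. In particular $x_0\le1$ and $y(\infty)=\infty$. By Cauchy-Schwarz,

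$$\big|\log(w(x)/\sqrt z)\big|\le a/\sqrt z,\qquad a:=\sqrt{c_1/2}.\tag{4.2}$$

Hence $\sqrt x-w(x)\le\sqrt{c_2}+a\le\sqrt{3/2}<\Gamma$.

Let $x\ge1$. Since $\chi\le1$, the upper bound for $w(x)$ in (4.2) remains valid with $z'=z\vee x$ in place of $z$. As $z'\ge1$,

$$w(x)\le\sqrt{z'}+e^a-1\le\sqrt x+\sqrt{c_2/2}+a+a^2\le\sqrt x+3/2<\sqrt x+\Gamma .$$

For $x\le1$ we use the inequality

$$\chi/u\le\omega(\chi)+\log\cosh(1/u),\tag{4.3}$$

in which equality holds for $\chi=\tanh(1/u)$. It gives $w(x)^2\le e^{c_1}\Phi(z)$, where, integrating by parts,

$$\log\Phi(z):=\log z+\int_z^\infty\log\cosh\frac1u\,du=\log z+\int_0^{1/z}\frac{\tanh s}s\,ds-z\log\cosh\frac1z .\tag{4.4}$$

The classical integral $\int_0^\infty(\log s)\cosh^{-2}s\,ds=\log(\pi/4)-\gamma$ shows that

$$\log z+\int_0^{1/z}\frac{\tanh s}s\,ds\to\log\Gamma^2\qquad\text{as }z\to0.\tag{4.5}$$

Thus $\Phi(0+)=\Gamma^2/e$, and so $w(x_0+)\le\Gamma$. Moreover $(\log\Phi)'(z)=1/z-\log\cosh(1/z)\le\log2$, and $z\log2\le xh(z/x)+x$. Therefore

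$$w(x)^2\le\Gamma^2\exp(c_1-1+c_2+x)\le\Gamma^2e^x .$$

For $x\le1$ this gives $w(x)\le\Gamma+\Gamma(\sqrt e-1)x\le\Gamma+\sqrt x$, because $\Gamma(\sqrt e-1)<0.98$.

For the pair in the statement, $c_2=0$. Equality in (4.3), together with (4.4), gives $c_1=\lim_{z\to0}z\log\cosh(1/z)=1$. By (4.5), $w(0+)=\Gamma$. □

**Theorem 4.3.** *If $F(\tau)=1$ and $(1-F(x))/(1-G(x))\to\lambda\in[0,\infty)$ as $x\uparrow\tau$, then (1.3) holds. If $F(\tau)<1$, then $\limsup D_n/\ell_n=\sup\sigma$ a.s.*

**Proof.** Let $t_0\le\infty$ be such that $C(t_0)<\infty$. The functions $\zeta(t)$, $t\le t_0$, are differences of two families that are monotone in $t$ and have square integrable envelopes. Hence $\{S(t)\zeta(t):t\le t_0\}$ is a Donsker class with a square integrable envelope. For such a class the LIL holds, with constant equal to the largest standard deviation (Dudley and Philipp, 1983). By Proposition 2.4,

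$$\limsup_n\ell_n^{-1}\sup_{t\le t_0}|S_n^*(t)-S(t)|=\sup_{t\le t_0}S(t)\sqrt{C(t)}.\tag{4.6}$$

If $F(\tau)<1$, we may assume $C(\infty)<\infty$, by Corollary 3.3. By (2.9), $S(\tau_n)-S(\infty)\le e^{-\tau_n}C(\infty)=o(\ell_n)$. So (4.6) with $t_0=\infty$ proves the assertion.

Let $F(\tau)=1$. By (2.9) and the monotonicity of $S_n$ and $S$, the times $t\ge t_0$ contribute at most $K\sup_{t\ge t_0}S(t)e^{t/2}$ to $\limsup D_n/\ell_n$. This settles the case $\lambda=0$, and we now assume $\lambda>0$.

*The intermediate range.* Fix a small $\varepsilon>0$. By (4.1), inequality (2.6) applies with $\theta=(1+\varepsilon)/2$ for $t\ge t_0$, if $t_0$ is large. Use it with $n=\lceil e^{\varepsilon j}\rceil$, $t=\varepsilon i$ and $x$ given by

$$(1-\varepsilon)vx^2=(1+\varepsilon)(2+\varepsilon)\log j,$$

for the $O(j)$ values of $i$ such that $x\le x_\varepsilon$. The probabilities are $O(j^{-2-\varepsilon})$, so their total is finite. It follows that, for large $t_0$ and $M$,

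$$\limsup_n\ell_n^{-1}\sup_{t_0\le t\le\log(n/(Mk_n))}|S_n(t)-S(t)|\le(1+O(\varepsilon))\sqrt\lambda<\sqrt{2e^\gamma\lambda/\pi}.\tag{4.7}$$

*The largest observations.* For $x>0$ put $t=\log(n/(k_nx))$ and $w_n(x)=S_n(t)\sqrt{n/(\lambda k_n)}$. With the same normalization, $S(t)$ tends to $\sqrt x$ uniformly on $(0,M]$.

Consider a subsequence along which $(y_n^0,y_n^1)$ converges as in Lemma 4.1. For $x_0<x<x'$, the product formula gives

$$\frac{w_n(x)}{w_n(x')}\to\exp\Big(-\int_x^{x'}\frac{dy^1}y\Big)=\frac{w(x)}{w(x')}.$$

By (2.9) and Lemma 4.2, $w(x')$ and all limit points of $w_n(x')$ equal $\sqrt{x'}+O(1)$ as $x'\to\infty$. Hence $w_n\to w$ on $(x_0,\infty)$, and the convergence is locally uniform by monotonicity.

For $0<x\le x'$ we have $-\sqrt{x'}\le w_n(x)-\sqrt x\le w_n(x')$, and here $x'$ can be taken arbitrarily close to $x_0$. Lemmas 4.1 and 4.2 therefore give

$$\limsup_n\sup_{0<x\le M}|w_n(x)-\sqrt x|=\Gamma\quad\text{a.s.},$$

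where the lower bound comes from the extremal pair. Since $\Gamma\sqrt{\lambda k_n/n}=\ell_n\sqrt{2e^\gamma\lambda/\pi}$, the theorem follows from (4.6) and (4.7). □

## 5. Kaplan-Meier integrals

Let $\int_{-\infty}^\tau|\varphi|\,dF<\infty$, and define

$$\Delta_n=\int\varphi\,d\hat F_n-\int_{-\infty}^\tau\varphi\,dF,\qquad m(x)=\int_x^\tau\varphi\,dF,\qquad\sigma_\varphi^2=\int_{-\infty}^\tau\Big(\varphi-\frac m{1-F}\Big)^2\frac{dF}{1-G}.$$

Besides the variance $\sigma_\varphi^2$, we need a measure of the part of the integral that the data fail to reach. With the conventions $e^{-\infty}=0$ and $\inf\emptyset=\infty$, let

$$\alpha=\inf\Big\{c>0:\int_0^{1/e}\exp\Big(-\frac{c^2u\log\log(1/u)}{m(H^{-1}(1-u))^2}\Big)\frac{du}u<\infty\Big\}.$$

We keep the letters $\varphi$ and $m$ on the standard time scale, and put $g=S\varphi-m$ and $\mu(t)=e^{t/2}m(t)$. Then $\sigma_\varphi^2=V(g)$, and the integral defining $\alpha$ is $\int_1^\infty t^{-c^2/\mu(t)^2}dt$. Differentiation gives

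$$(m/S)'=-gp/S,\qquad\mu'=(q-\tfrac12)\mu-e^{t/2}gp .\tag{5.1}$$

Integration by parts gives

$$-\int_0^t\varphi\,dS_n^*+L_n(t)m(t)-m(0)=I_n^g(t).\tag{5.2}$$

In particular $\Delta_n=I_n^g(\tau_n)-B_n$, where $B_n=L_n(\tau_n)m(\tau_n)$. Since $J_n^g$ is constant after $\tau_n$, Proposition 2.4 shows that, if $\sigma_\varphi<\infty$,

$$\Delta_n=J_n^g(\infty)-B_n+o(\ell_n)\quad\text{a.s.}\tag{5.3}$$

**Lemma 5.1.** *If $\sigma_\varphi<\infty$, then $K^{-1}\alpha\le\limsup|B_n|/\ell_n\le K\alpha$ a.s., for an absolute constant $K$.*

**Proof.** *Upper bound.* Let $A(t)=\int_t^\infty|g|p$. Cauchy-Schwarz gives $A(t)=o(e^{-t/2})$, and Hardy's inequality gives $V(A)\le4V(g)$. For $t\le\tau_n$, (5.1) and the monotonicity of $S_n$ yield

$$|B_n|\le L_n(t)|m(t)|+\int_t^{\tau_n}L_n|g|p\le L_n(t)\big(|m(t)|+A(t)\big)+|I_n^A(\tau_n)-I_n^A(t)|.\tag{5.4}$$

By Proposition 2.4, the last term is $o(\ell_n)$ uniformly in $t\ge\log n-3k_n$.

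Let $c>\alpha$, let $s_i$ minimize $|\mu|$ on $[i,i+1]$, and set

$$v_i=176\log(i+1)\min\{c^2/\mu(s_i)^2,\ 2\}.$$

Then $\sum e^{-v_i/176}<\infty$. By (2.5), a.s. for large $i$, we have $\tau_n>s_i$ and $L_n(s_i)\le2$ for all $n\ge v_ie^{s_i}$.

Given a large $n$, take the largest $i$ with $v_ie^{s_i}\le n$. Then $e^{s_i}\le n<v_{i+1}e^{s_{i+1}}$, and consequently

$$ne^{-s_i}=O(k_n),\qquad A(s_i)=o(\ell_n),\qquad m(s_{i+1})^2\le176c^2\log(i+2)/n .$$

By (5.1), $|m(s_i)|\le e^2(|m(s_{i+1})|+A(s_i))$. So (5.4) with $t=s_i$ gives $\limsup|B_n|/\ell_n\le Kc$.

*Lower bound.* Suppose that $\limsup|B_n|/\ell_n<c$. Let $\mu_j=|\mu(j+1)|$ and $\mathcal J=\{j\ge j_0:\mu_j\ge c\}$. Call $j\in\mathcal J$ good if $\int_j^{j+1}q\ge1/4$. Since $\int_j^{j+1}e^{t/2}|g|p\to0$, the second equation in (5.1) has three consequences when $j_0$ is large:

- If $j\ge j_0$ and $j\notin\mathcal J$, then $|\mu|\le2c$ on $[j,j+1]$.
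- If $j\in\mathcal J$, then $\mu_j/2\le|\mu|\le2\mu_j$ on $[j,j+1]$.
- If $j\in\mathcal J$ is not good, then $\mu_{j-1}\ge\frac54\mu_j$.

It is therefore enough to prove that

$$\sum_{j\text{ good}}\exp(-Kc^2\log j/\mu_j^2)<\infty .\tag{5.5}$$

Indeed, apart from a finite initial run, the other indices of $\mathcal J$ come in runs that follow a good index. The exponents grow geometrically along each run. So the series converges over all of $\mathcal J$, and $\alpha\le Kc$.

For good $j$, let $r(j)$ be the least integer such that

$$v_j:=2^{r(j)}e^{-j}\ge K_1\max\{1,\ c^2\log j/\mu_j^2\},$$

where $K_1$ is a large absolute constant. Put $n=2^{r(j)}$, and note that $k_n\sim\log j$. Let $\mathcal B$ consist of the observations with $T>j$, except those censored in $(j,j+1]$. Its probability $u$ is at most $(1-\kappa)e^{-j}$, where $\kappa=1/(4e)$.

Condition the first $n$ observations to avoid $\mathcal B$. They remain i.i.d., and each exceeds $j$ with probability at least $\kappa e^{-j}$. Their death rate on $[0,j]$ is $p(s)/(1-ue^s)$, whose integral exceeds $\int_0^jp$ by at most $\log(1/\kappa)$. Apply (2.5) to the standard form of this new model. With conditional probability at least $1/2$, we have $\tau_n>j$ and $S_n(j)\ge\kappa S(j)/2$. In that case $\tau_n\in(j,j+1]$, $L_n(\tau_n)\ge\kappa/2$, and

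$$|B_n|\ge\tfrac14\kappa\mu_je^{-(j+1)/2}>c\ell_n .$$

For each value of $r$, keep only the largest $j$ with $r(j)=r$. Lemma 2.5 a) shows that $\sum e^{-2v_j}$ converges over these indices. For a given $r$, the other $v_j$ are larger by distinct powers of $e$. So the series converges over all good $j$. In particular $v_j\to\infty$, and (5.5) follows with $K=4K_1$. □

**Lemma 5.2.** *If $\Delta_n=O(\ell_n)$ a.s., then $\sigma_\varphi<\infty$.*

**Proof.** Let $c=\limsup|\Delta_n|/\ell_n$, and fix $t$. Eventually

$$I_n^g(t)-J_n^g(t)=\int_0^t\Big(\frac{ne^{-s}L_n}R-1\Big)dJ_n^g .$$

The integrand is uniformly $O(\ell_n)$, by (2.9) and the LIL for empirical distribution functions. The total variation of $J_n^g$ on $[0,t]$ has upper limit at most $2\int_0^t|g|p$. Split $gI_{[0,t]}$ into a bounded part, to which Proposition 2.4 applies, and a part with small integral. This gives $I_n^g(t)-J_n^g(t)=o(\ell_n)$.

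By (5.2), $\Delta_n=I_n^g(t)+L_n(t)Q_n$ for large $n$, where $Q_n$ depends only on the observations with $T_i>t$. Since $\Delta_n\to0$, $I_n^g(t)\to0$ and $L_n(t)=1+O(\ell_n)$, we have $Q_n\to0$. Hence

$$\Delta_n=J_n^g(t)+Q_n+o(\ell_n).$$

Form a second sample by redrawing independently, from the conditional law given $T\le t$, each observation with $T_i\le t$. It has the same law as the first sample and the same $Q_n$. So the two versions of $J_n^g(t)$ differ by at most $(2c+o(1))\ell_n$.

Write $\zeta=\zeta^g(\infty)$, which is a.s. finite. The Hartman-Wintner theorem and its converse (Strassen, 1966) give

$$2\Pr\{T\le t\}\operatorname{Var}(\zeta\mid T\le t)\le4c^2 .$$

Letting $t\to\infty$, we obtain $E\zeta^2<\infty$.

Next we show that $E\zeta=0$. Put $W(t)=\int_0^tge^sp$. Since $E\zeta^g(t)=0$, we have $e^{-t}W(t)=E(\zeta;T\le t)\to E\zeta$. If $S(\infty)>0$, then $|g|p$ is integrable and this limit is zero. If $S(\infty)=0$, integrate the first equation in (5.1) by parts to get

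$$m(t)=-e^{-t}W(t)+S(t)\Big(m(0)-\int_0^tW\bar Gq\Big).$$

If $E\zeta>0$, then $W$ is eventually positive, and $\limsup m(t)\le-E\zeta$. This contradicts $m(t)\to0$. The case $E\zeta<0$ is symmetric.

It follows that $E(\zeta\mid T>t)=-W(t)$, so the martingale $\zeta^g(t)$ is closed by $\zeta\in L_2$. Its expected quadratic variation, which is $V(g)$, is therefore finite. □

**Theorem 5.3.** *a) $\limsup|\Delta_n|/\ell_n<\infty$ a.s. if and only if $\sigma_\varphi<\infty$ and $\alpha<\infty$.*

*b) Let $\sigma_\varphi<\infty$, so that the i.i.d. variables $\zeta_i=\zeta_i^g(\infty)$ are centered with variance $\sigma_\varphi^2$. Then*

$$\Delta_n=\frac1n\sum_{i=1}^n\zeta_i+o(\ell_n)\quad\text{a.s.}$$

*if and only if $\alpha=0$. In this case the set of limit points of $\Delta_n/\ell_n$ is a.s. $[-\sigma_\varphi,\sigma_\varphi]$.*

*c) If $\int_{-\infty}^\tau\varphi^2\,dF/(1-G)<\infty$, then $\sigma_\varphi<\infty$ and $\alpha=0$.*

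**Proof.** Parts a) and b) follow from (5.3), the two lemmas, and the LIL for the $\zeta_i$. The hypothesis in c) says that $V(S\varphi)<\infty$. Since $m(t)=\int_t^\infty S\varphi p$, Hardy's inequality gives $V(m)<\infty$, and Cauchy-Schwarz gives $\mu(t)\to0$. □

The condition on $\alpha$ has no counterpart for complete data, and it cannot be dropped. If $\varphi=1$ and $1-G=(1-F)^\theta$, then $\sigma_\varphi=0$, while $\alpha$ is $0$, $1$ or $\infty$ according as $\theta<1$, $\theta=1$ or $\theta>1$.

When $F(\tau)=1$ and $(1-F)/(1-G)$ is bounded but has no limit, Theorem 3.1 determines $\limsup D_n/\ell_n$ only up to an absolute factor. We have not found its exact value in that case, nor that of $\limsup|\Delta_n|/\ell_n$ when $0<\alpha<\infty$.
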